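\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\xs}{\bm{x}^{\star}}
\newcommand{\xhat}{\widehat{\bm{x}}}
\newcommand{\xt}{\widetilde{\bm{x}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|_2}
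\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tlock}{T_{\mathrm{lock}}}
\newcommand{\algo}{\texttt{SaPIHT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rss}{RSS}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Screening and Pruning Give Accelerated Iterative Hard Thresholding a Sharp Lock-in Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Mukhopadhyay and Mukherjee states that a momentum variant of iterative hard thresholding (IHT) locks in to the support of a $K$-sparse signal and then converges at nearly the heavy-ball rate. It needs a restricted isometry constant $\delta_{3K}<\sqrt5-2$, a spectral gap, and signal entries that exceed a multiple of the norm of the whole noise vector. We determine how much noise lock-in can tolerate. Our algorithm, \algo\ (Screen and Prune IHT), runs in nearly linear time, allows $\delta_{3K}\le1/2$, and attains the optimal heavy-ball rate after lock-in without any gap.

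For bounded noise and large $K$, it locks in down to a threshold that no decoder can improve. For Gaussian noise and near-linear sparsity, we find the threshold of \emph{each individual matrix and signal}, with its exact constant. Above it, \algo\ locks in with high probability. Below it, exhaustive search over all supports returns a wrong one. The bound $1/2$ is the largest for which this threshold is attainable. The same threshold holds at every polynomial sparsity when $\delta_{3K}$ is a sufficiently small constant.
\end{abstract}

\begin{IEEEkeywords}
Iterative hard thresholding; exact support recovery; backward elimination; restricted isometry property; sharp thresholds.
\end{IEEEkeywords}

\section{Introduction}

Let $\xs\in\R^N$ have exactly $K$ nonzero entries, the smallest of magnitude $x^\star_{\min}$. We observe $\by=\bA\xs+\be$, where $\bA\in\R^{M\times N}$ is known and $\be$ is noise. The natural estimate of $\xs$ solves
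\begin{equation}\label{eq:P}
\min_{\bx}\ \norm{\by-\bA\bx}^2\quad\text{s.t.}\quad\|\bx\|_0\le K .
\end{equation}
Under the restricted isometry property (RIP)~\cite{CT}, IHT~\cite{BD} approximates $\xs$ without a search over supports; $\delta_{3K}<0.618$ suffices~\cite{ZL}. It has been accelerated with conjugate gradients (CG)~\cite{BTW} and with heavy-ball momentum~\cite{SZZM}.

Mukhopadhyay and Mukherjee~\cite{MM} analyze their algorithm \texttt{CoSMIHT} in two phases. The iterates first wander among supports. They then lock in to the true support and approach the least squares solution on it at the rate $\delta_{3K}/(1+\sqrt{1-\delta_{3K}^2})$, up to a loss due to eigenvalue estimation. The hypotheses include $\delta_{3K}<\sqrt5-2\approx0.236$, gaps in the spectrum of the Gram matrix of the support, and a bound $x^\star_{\min}>C\norm{\be}$. For noise $\mathcal N(\bm0,\sigma^2\bI)$, the last condition asks for entries of order $\sigma\sqrt M$. Since acceleration begins at lock-in, we ask: \emph{what is the weakest signal for which a fast algorithm can lock in?}

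The correct order is known. Nonconvex penalties recover the support under RIP-type conditions when $x^\star_{\min}\ge C\sigma\sqrt{\ln N}$~\cite{Zhang,LW}. For orthonormal columns, the sharp threshold is $\sigma(\sqrt{2\ln K}+\sqrt{2\ln N})$~\cite{BNST}. Iterative methods reach it when the RIP constant tends to zero~\cite{Ndaoud}, and sharp results exist for Gaussian matrices with $K\ln N=o(M)$~\cite{GZ}. For correlated columns, the closest results are the phase diagrams of~\cite{JJ,JZZ}, which concern rare, randomly placed entries and approximately sparse Gram matrices. For bounded noise, guarantees with small explicit constants are known for orthogonal matching pursuit when $\delta_{K+1}<1/\sqrt{K+1}$~\cite{Wen}, and for backward elimination when $\bA$ has full column rank~\cite{CB,AG}. We know of no sharp threshold for an arbitrary matrix with a nonvanishing RIP constant and an arbitrary support.

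Our thresholds involve the \emph{effective amplitudes} $\mu_i$, where $\mu_i$ is the distance from $\bA\xs$ to the span of the true columns other than the $i$th. Write $\delta=\delta_{3K}$. The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Bounded noise.} For $\delta\le1/2$, large $K$ and $\norm\be\le\eta$, lock-in occurs once $\min_i\mu_i\ge(1+\epsilon)\eta\sqrt{2/(1-\delta)}$ (Theorem~\ref{thm:bounded}).
\item \textbf{Gaussian noise.} Define
\begin{equation}\label{eq:Xi}
\Xi(\theta)=\sum_{i\in\supp\xs}N^{-(s_i-\theta)_+^2},\quad s_i=\frac{\mu_i}{\sigma\sqrt{2\ln N}} .
\end{equation}
Lock-in occurs with high probability if $\Xi(1+\epsilon)<1$ (Theorem~\ref{thm:gauss}). This holds for $\delta\le1/2$ and $K\ge N^{1-c}$, with an absolute constant $c>0$. It also holds for $K\ge N^\vartheta$ and $\delta\le10^{-5}\vartheta^2$.
\item \textbf{Acceleration.} After logarithmically many gradient iterations, the error decays at the heavy-ball rate of the true support, with no gap and no estimation loss (Theorem~\ref{thm:main}).
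\item \textbf{Sharpness.} If $\Xi(1-\epsilon)\ge1$, the solution of~\eqref{eq:P} has a wrong support with high probability. No decoder improves the constant in (i), or attains (ii) for a bound on $\delta$ larger than $1/2$ (Theorem~\ref{thm:converse}).
\end{enumerate}

The algorithm is assembled from known parts: IHT, firm thresholding~\cite{GB}, backward elimination~\cite{CB} and CG on a fixed support~\cite{BTW}. The analysis borrows the comparison with an oracle estimator~\cite{Zhang,LW}, the use of Gaussian concentration for estimators that are Lipschitz in the noise~\cite{BT}, and the idea that screening leaves only small clusters~\cite{JJ,JZZ}. The new step is to obtain such clusters from the RIP alone. The error of our oracle estimator is an \emph{odd} Lipschitz function of the noise, so each coordinate is centered and has nearly optimal Gaussian tails. The surviving false indices are then so thinly spread that their long-range interactions vanish in the $\ell_1$ norm. The resulting bounds hold for all subsets of the survivors at once, so pruning can reuse the data.

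\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algo} describes \algo. Section~\ref{sec:theory} treats convergence, sharpness and cost. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\paragraph*{Notation}
We assume $N\ge3K$ and write $S=\supp\xs$. The columns of $\bA$ are $\ba_j$. The projector onto the range of $\bA_Q$ is $\bP_Q$, and $\bP_Q^\perp=\bI-\bP_Q$. The operator $\cH_k$ retains $k$ entries of largest magnitude. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$, uniformly over the admissible $M,K,\bA,\xs,\sigma$. The parameters $\epsilon$ and $\vartheta$ are fixed in all asymptotic statements.

\begin{assumption}[RIP]\label{ass:rip}
With $\delta_k=\max_{|Q|\le k}\|\bI-\bA_Q^\top\bA_Q\|_{2\to2}$, we have $\delta:=\delta_{3K}\le1/2$.
\end{assumption}

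This is in force unless stated otherwise. For $|Q|\le3K$, let $\bx^Q$ be the least squares solution supported on $Q$. Put $\xhat=\bx^S$ and $\rss(Q)=\norm{\bP_Q^\perp\by}^2$. For $j\in Q$, define
\[
\nu_j^Q=\norm{\bP^\perp_{Q\setminus j}\ba_j},\qquad \psi_j^Q=\nu_j^Q|x_j^Q| .
\]
We call $\psi_j^Q$ the \emph{score} of $j$. Since $x_j^Q=\ip{\bP^\perp_{Q\setminus j}\ba_j}{\by}/(\nu_j^Q)^2$, the functional $\by\mapsto x_j^Q$ has norm $1/\nu_j^Q$, and
\begin{equation}\label{eq:rss}
(\psi_j^Q)^2=\rss(Q\setminus j)-\rss(Q).
\end{equation}
The effective amplitudes are $\mu_i=\nu_i^S|x_i^\star|$, with minimum $\mu_{\min}$.

\begin{lemma}[{\cite{SL}, \cite[Lemma 2.2]{ZL}}]\label{lem:ht}
Let $\omega=(1+\sqrt5)/2$ and $T=\supp\cH_K(\bu)$. Then $\norm{\cH_K(\bu)-\xs}\le\omega\norm{(\bu-\xs)_{S\cup T}}$.
\end{lemma}

\begin{lemma}[Kantorovich]\label{lem:angle}
If $j\in Q$ and $|Q|\le3K$, then $\sqrt{1-\delta^2}\,\norm{\ba_j}\le\nu_j^Q\le\norm{\ba_j}$.
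\end{lemma}
\begin{proof}
The spectrum of $\bG=\bA_Q^\top\bA_Q$ lies in $[1-\delta,1+\delta]$, so $\bG+(1-\delta^2)\bG^{-1}\preceq2\bI$. Take the $j$th diagonal entry and apply the AM--GM inequality, using $(\bG^{-1})_{jj}=(\nu_j^Q)^{-2}$. The upper bound is immediate.
\end{proof}

\begin{lemma}[Gaussian concentration~\cite{BLM}]\label{lem:conc}
Let $\be\sim\mathcal N(\bm0,\bI)$ and let $f$ be $L$-Lipschitz. If $m\ge\mathbb Ef(\be)$ or $\prob(f(\be)\le m)\ge1/2$, then $\prob(f(\be)>m+u)\le e^{-u^2/(2L^2)}$ for $u\ge0$.
\end{lemma}

In particular, the projection of $\be$ onto a fixed $k$-dimensional subspace has norm above $\sqrt k+u$ with probability at most $e^{-u^2/2}$. We also use McShane's theorem: a real Lipschitz function on a subset of $\R^M$ extends to $\R^M$ with the same constant.

\section{Proposed Algorithm}\label{sec:algo}
For $0<\lambda<\Lambda$, let $\ell=\Lambda/(\Lambda-\lambda)$ and
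\[
\phi(u)=\sgn(u)\min\{|u|,\ \ell(|u|-\lambda)_+\}.
\]
This firm threshold is odd, nondecreasing and $\ell$-Lipschitz. It vanishes for $|u|\le\lambda$ and equals $u$ for $|u|\ge\Lambda$. It acts on vectors entrywise.

Algorithm~\ref{alg} starts with IHT, finds a superset of $S$ by firm thresholding, and removes the false indices by raising a score threshold slowly. Line~\ref{line:prune} allows any decision on scores between its two levels, so approximate scores suffice. The iteration counts are
\begin{align*}
n_1&=\lceil5\ln(2+2\norm{\cH_K(\bA^\top\by)}/W)\rceil,\\
n_2&=1+\lceil2\ln(20\ell KW/\lambda)\rceil,\qquad\tlock=n_1+n_2 .
\end{align*}

\begin{algorithm}[t]
\caption{\algo: Screen and Prune IHT}\label{alg}
\begin{algorithmic}[1]
\Require $\by,\bA,K$, $\epsilon\in(0,1)$, parameters $h,W,\lambda,\Lambda,\zeta$
\State $\bx\gets\bm0$, $\gamma\gets\epsilon/10$, $r\gets0$
\State Repeat $n_1$ times: $\bx\gets\cH_K(\bx+\bA^\top(\by-\bA\bx))$
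\State Repeat $n_2$ times: $\bx\gets\phi(\bx+\bA^\top(\by-\bA\bx))$\label{line:firm}
\State $U_0\gets\{j:\norm{\ba_j}|x_j|>\zeta\}$; abort if $|U_0|>2K$
\While{$|U_r|>K$ and $r\le2/\gamma$}
\State Form $U_{r+1}\subseteq U_r$: drop each $j$ with $\psi_j^{U_r}\le r\gamma h$, and keep each $j$ with $\psi_j^{U_r}>(r+1)\gamma h$\label{line:prune}
\State $r\gets r+1$
\EndWhile
\State $\bx^{\tlock}\gets\bx$ with its entries outside $U_r$ set to zero
\State Generate $\bx^t$, $t>\tlock$, by CG on the normal equations of $\bA_{U_r}$, started at $\bx^{\tlock}$
\end{algorithmic}
\end{algorithm}

We use three parameter settings.
\begin{itemize}[leftmargin=2.6em]
\item[(B)] For $\norm\be\le\eta$ with $\eta>0$: $h=\eta$, $W=1.25\eta$, $\lambda=13W/\sqrt K$, $\Lambda=400\lambda$ and $\zeta=0$.
\item[(G1)] For $\be\sim\mathcal N(\bm0,\sigma^2\bI)$: $h=\sigma\sqrt{2\ln N}$, $W=7\sigma\sqrt{K\ln(eN/K)}$, $\lambda=13W/\sqrt K$ and $\Lambda=400\lambda$. Take $\zeta=0.83h$ if $K\ge N^{0.995}$, and $\zeta=\Lambda$ otherwise.
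\item[(G2)] For the same noise, when $K\ge N^\vartheta$ and $\delta\le10^{-5}\vartheta^2$ with $\vartheta\in(0,1)$: $h$ and $W$ as in (G1), $\lambda=(1-\frac\vartheta5)h$, $\Lambda=(1-\frac\vartheta6)h$ and $\zeta=(1-\frac\vartheta8)h$.
\end{itemize}
The algorithm \emph{locks in} if the loop ends with $U_r=S$.

\section{Theoretical Results}\label{sec:theory}
\subsection{Convergence analysis of \algo}
We first compute the scores in a superset of $S$. Define
\[
\bb_i=\bP^\perp_{S\setminus i}\ba_i/\nu_i^S\ \ (i\in S),\qquad\bb_j=\bP_S^\perp\ba_j\ \ (j\notin S).
\]
Put $w_i=\ip{\bb_i}{\be}$ for $i\in S$, and $g_{kj}=\ip{\bb_k}{\ba_j}$ for all $k$ and $j\notin S$. Let $F\subseteq S^c$ with $1\le|F|\le K$, and let $\bB_F$ have columns $\bb_j$, $j\in F$. The spectrum of $\bSig=\bB_F^\top\bB_F$ lies in $[1/2,3/2]$, because $\norm{\bB_F\bc}=\min_{\bc'}\norm{\bA_F\bc+\bA_S\bc'}$. For $k\in S\cup F$, set
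\begin{equation}\label{eq:v}
\bv_k=\bB_F\bSig^{-1}\bc_k .
\end{equation}
Here $\bc_k=(g_{kj})_{j\in F}$ if $k\in S$, and $\bc_k$ is the $k$th coordinate vector if $k\in F$.

\begin{proposition}\label{prop:score}
For $Q=S\cup F$, $j\in F$ and $i\in S$,
\begin{equation}\label{eq:scores}
\psi_j^Q=\frac{|\ip{\bv_j}{\be}|}{\norm{\bv_j}},\quad
\psi_i^Q=\frac{|\nu_i^Sx_i^\star+w_i-\ip{\bv_i}{\be}|}{\sqrt{1+\norm{\bv_i}^2}} .
\end{equation}
Suppose that $z,\varrho\ge0$ satisfy $|\ip{\bv_i}{\be}|\le\norm{\bv_i}z+\varrho$ and
\[
D:=\mu_i-\sqrt{2(w_i^2+z^2)/(1-\delta)}\ge0 .
\]
Then $\psi_i^Q\ge z-\varrho+\frac{\sqrt3}{2}D$.
\end{proposition}
\begin{proof}
Eliminating the variables in $S$ gives $\bx_F^Q=\bSig^{-1}\bB_F^\top\by$. Thus $x_j^Q=\ip{\bv_j}{\by}$. Since $\bb_i$ lies in the range of $\bA_Q$,
\[
\ip{\bb_i}{\by}=\ip{\bb_i}{\bA\bx^Q}=\nu_i^Sx_i^Q+\ip{\bv_i}{\by}.
\]
Each $\bv_k$ is orthogonal to the range of $\bA_S$, which contains $\bb_i$ and $\bA\xs$. Dividing each coefficient by the norm of its functional gives~\eqref{eq:scores}.

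Write $\norm{\bv_i}=\tan\theta$. Then $\cos\theta=\nu_i^Q/\nu_i^S\ge\sqrt{1-\delta^2}$ by Lemma~\ref{lem:angle}, so $\sin\theta\le\delta$. By~\eqref{eq:scores} and Cauchy--Schwarz,
\begin{align*}
\psi_i^Q-z+\varrho&\ge(\mu_i-|w_i|)\cos\theta-(1+\sin\theta)z\\
&\ge\mu_i\cos\theta-\sqrt{(2+2\sin\theta)(w_i^2+z^2)} .
\end{align*}
As $2+2\sin\theta=2\cos^2\theta/(1-\sin\theta)$, this is at least $D\cos\theta$.
\end{proof}

\subsubsection{Wandering phase}
Let $\lambda_0=2W/\sqrt K$ in (B) and (G1), and $\lambda_0=(1-\vartheta/4)h$ in (G2). In all three settings,
\begin{equation}\label{eq:par}
\ell\delta\le0.6,\qquad\lambda\ge\lambda_0+20\ell\delta W/\sqrt K .
\end{equation}
Indeed, $\ell=400/399$ in the first two, while $\ell\le30/\vartheta$ and $W\le7h\sqrt K$ in (G2). Let $\cE$ be the symmetric set of all $\be$ with
\[
\norm{\cH_{3K}(\bA^\top\be)}\le W,\quad|\{j:|\ip{\ba_j}{\be}|>\lambda_0\}|\le K/4 .
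\]
In (B) and (G1), the first condition implies the second. Define
\[
\cD=\{\bd:\norm\bd\le10\ell W,\ |\supp\bd\setminus S|\le K/2\}.
\]
The oracle threshold $\phi^o$, used only in the analysis, acts as the identity on $S$ and as $\phi$ elsewhere.

\begin{proposition}\label{prop:wander}
For each $\be\in\cE$, the equation
\begin{equation}\label{eq:fixed}
\bd=\phi^o\big(\bd+\bA^\top(\be-\bA\bd)\big)
\end{equation}
has a unique solution $\bd(\be)\in\cD$. Put $\xt=\xs+\bd(\be)$.
\begin{enumerate}[label=(\alph*)]
\item If $|x_i^\star|\ge\Lambda$ and $|\widetilde x_i|\ge\Lambda$ for all $i\in S$, then the output of line~\ref{line:firm} lies in $\xs+\cD$ and within distance $\lambda/K$ of $\xt$.
\item The map $\bd$ is odd and $4\ell$-Lipschitz on $\cE$.
\item For each $j$ there is an odd $\chi$-Lipschitz function $f_j$ on $\cE$ with $\norm{\ba_j}|d_j|\le|f_j|$. Here $\chi=1.161$ in (B) and (G1), and $\chi=1+\vartheta/100$ in (G2).
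\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:wander}.
\end{proof}

\subsubsection{Lock-in analysis}
Fix the absolute constant $C_0=3\cdot10^5$. We begin with bounded noise, which is the model analyzed in~\cite{MM}.

\begin{theorem}\label{thm:bounded}
Let $\norm\be\le\eta$ and
\begin{equation}\label{eq:bounded}
\mu_{\min}\ge\max\Big\{(1+\epsilon)\sqrt{\tfrac2{1-\delta}},\ \tfrac{C_0}{\sqrt K}\Big\}\,\eta .
\end{equation}
Then \algo\ with setting (B) locks in, and $\xhat$ is the unique solution of~\eqref{eq:P}.
\end{theorem}
\begin{proof}
The RIP gives $\be\in\cE$, and~\eqref{eq:bounded} gives $\mu_i\ge7\Lambda$ and $\mu_i\ge\sqrt2\eta$. Since $f_i(\bm0)=0$ and $\norm{\ba_i}|x_i^\star|\ge\mu_i$,
\[
\norm{\ba_i}|\widetilde x_i|\ge\mu_i-1.161\eta\ge0.179\mu_i\ge1.25\Lambda .
\]
As $\norm{\ba_i}\le1.25$, Proposition~\ref{prop:wander}(a) applies. It gives $S\subseteq U_0$ and $|U_0\setminus S|\le K/2$.

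Let $z=\norm{\bP_S^\perp\be}$, so that $w_i^2+z^2\le\eta^2$. For every $Q=S\cup F$ with $1\le|F|\le K$, Proposition~\ref{prop:score} with $\varrho=0$ yields
\begin{equation}\label{eq:sep}
\psi_j^Q\le z\ \ (j\in F),\qquad\psi_i^Q\ge z+\epsilon\eta\ \ (i\in S).
\end{equation}
Suppose $S\subsetneq U_r$. Either $r=0$ or a false index survived round $r-1$, so $(r-1)\gamma\eta\le z\le\eta$. Hence $r\le2/\gamma$, and every true score exceeds $(r+1)\gamma\eta$. The loop therefore continues with $S\subseteq U_{r+1}$, and it can end only at $S$.

Finally, let $S'\ne S$ have size $K$. Take $Q=S\cup S'$ and $i\in S\setminus S'$. By~\eqref{eq:rss} and~\eqref{eq:sep},
\[
\rss(S')\ge\rss(Q\setminus i)\ge(\psi_i^Q)^2>z^2=\rss(S).\qedhere
\]
\end{proof}

For Gaussian noise, this $z$ is of order $\sigma\sqrt M$. We shall replace it, for each index, by the norm of the noise in a subspace of bounded dimension.

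\begin{assumption}\label{ass:gauss}
The noise is $\mathcal N(\bm0,\sigma^2\bI)$ and $\Xi(1+\epsilon)<1$. Either setting (G2) applies and is used, or (G1) is used and
\begin{equation}\label{eq:weak}
\mu_{\min}\ge C_0\,\sigma\sqrt{\ln(eN/K)} .
\end{equation}
\end{assumption}

The inequality $\Xi(1+\epsilon)<1$ forces $\mu_{\min}>(1+\epsilon)h$. So~\eqref{eq:weak} is automatic for large $N$ when $K\ge N^{1-c}$ with $c=C_0^{-2}$. In (G1) we put $\vartheta=0.995$.

We scale to $\sigma=1$ in the proofs. Let $m_i=\min\{s_i-1-\epsilon,1\}$ for $i\in S$. Then $0<m_i\le1$ and
\begin{equation}\label{eq:m}
\mu_i\ge(1+\epsilon+m_i)h,\qquad\sum_{i\in S}N^{-m_i^2}\le2 .
\end{equation}
Suppose that variables $Z_i$ satisfy $\prob(Z_i>C+u)\le2e^{-u^2/2}$ for a constant $C$ and all $u\ge0$. For every fixed $\beta>0$, we then have
\begin{equation}\label{eq:union}
Z_i\le(m_i+\beta)h\quad\text{for all }i\in S,\ \text{w.h.p.}
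\end{equation}
Indeed, for large $N$ the failure probability is at most $2\sum_iN^{-(m_i+\beta/2)^2}\le4N^{-\beta^2/4}$.

\begin{proposition}[Screening]\label{prop:screen}
Under Assumption~\ref{ass:gauss}, $\be\in\cE$ w.h.p. If $K<N^\vartheta$, then $U_0=S$ w.h.p. Otherwise there is a random set $R\subseteq S^c$ with $|R|\le K/2$ such that $S\subseteq U_0\subseteq S\cup R$ w.h.p. Moreover, for large $N$, every deterministic set $L$ satisfies
\begin{equation}\label{eq:spread}
\prob\big(|R\cap L|>q_0(1+p|L|)\big)\le N^{-4}.
\end{equation}
Here $p=o(\sqrt K/N)$, and the integer $q_0$ depends only on $\vartheta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:screen}.
\end{proof}

\begin{proposition}[Localization]\label{prop:local}
Let Assumption~\ref{ass:gauss} hold with $K\ge N^\vartheta$. There are deterministic sets $\cB_k\subseteq S^c$, $1\le k\le N$, of size bounded in terms of $\epsilon$ and $\vartheta$, with $j\in\cB_j$ for $j\notin S$, that have the following property. Let $z_k$ be the norm of the projection of $\be$ onto the span of
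\[
\{\bb_l:l\in\cB_k\}\ \ (k\notin S),\quad
\Big\{\bb_l:l\in\bigcup_{j\in\cB_k}\cB_j\Big\}\ \ (k\in S).
\]
W.h.p., simultaneously for all nonempty $F\subseteq R$, $j\in F$ and $i\in S$:
\begin{enumerate}[label=(\alph*)]
\item $\psi_j^{S\cup F}\le z_j+\gamma h$ and $z_j\le(1+\gamma)h$;
\item $|\ip{\bv_i}{\be}|\le\norm{\bv_i}z_i+\gamma h$;
\item if $F\cap\cB_i=\emptyset$, then $\norm{\bv_i}\le\gamma$ and $|\ip{\bv_i}{\be}|\le\gamma h$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{theorem}\label{thm:gauss}
Under Assumptions~\ref{ass:rip} and~\ref{ass:gauss}, \algo\ locks in w.h.p.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:screen}, we may take $K\ge N^\vartheta$. The variable $Z_i=(w_i^2+z_i^2)^{1/2}$ is the norm of the projection of $\be$ onto a fixed subspace of bounded dimension. Thus~\eqref{eq:union} holds with $\beta=\gamma$. Work on this event and on those of Propositions~\ref{prop:screen} and~\ref{prop:local}. Recall that $\epsilon=10\gamma<1$.

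Suppose $U_r=S\cup F$ with $\emptyset\ne F\subseteq R$. If $r\ge1$, each $j\in F$ had score above $(r-1)\gamma h$ in $U_{r-1}$. Proposition~\ref{prop:local}(a) gives
\begin{equation}\label{eq:survive}
(r-2)\gamma h\le z_j\le(1+\gamma)h\qquad(j\in F),
\end{equation}
which also holds for $r=0$. In particular, $(r+1)\gamma\le1+4\gamma$ and $r\le2/\gamma$. Fix $i\in S$.

If $F\cap\cB_i=\emptyset$, then~\eqref{eq:scores}, \eqref{eq:m} and Proposition~\ref{prop:local}(c) give
\[
\psi_i^{U_r}\ge\frac{\mu_i-Z_i-\gamma h}{1+\gamma}\ge\frac{1+8\gamma}{1+\gamma}h>(1+4\gamma)h\ge(r+1)\gamma h .
\]

Otherwise choose $j\in F\cap\cB_i$. Then $z_i\ge z_j\ge(r-2)\gamma h$ by~\eqref{eq:survive}. Apply Proposition~\ref{prop:score} with $z=z_i$ and $\varrho=\gamma h$. Since $\delta\le1/2$ and $m_i\le1$,
\[
D\ge\mu_i-2Z_i\ge(1-m_i+8\gamma)h\ge8\gamma h .
\]
Hence $\psi_i^{U_r}\ge(r-3+4\sqrt3)\gamma h>(r+1)\gamma h$.

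In both cases $i$ is kept. So the loop continues with $S\subseteq U_{r+1}$, and it can end only at $S$.
\end{proof}

\subsubsection{Lock-in phase}
We can now state the counterpart of~\cite[Theorem~2]{MM}. Let $\kappa$ be the condition number of $\bA_S^\top\bA_S$, and put
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\frac{\delta_K}{1+\sqrt{1-\delta_K^2}} .
\]

\begin{theorem}\label{thm:main}
Let $\delta_{3K}\le1/2$. The following holds always under the hypotheses of Theorem~\ref{thm:bounded}, and w.h.p.\ under Assumption~\ref{ass:gauss}. The algorithm locks in, $\tlock=O(\ln(2+\norm\xs/h))$, and for all $t\ge\tlock$,
\[
\norm{\bx^t-\xhat}\le2\sqrt3\,\rho^{\,t-\tlock}\,\norm{\bx^{\tlock}-\xhat}.
\]
\end{theorem}
\begin{proof}
Lock-in was proved above. On $\cE$ we have $\norm{\cH_K(\bA^\top\by)}\le1.5\norm\xs+W$. Together with $W\ge h$, this bounds $n_1$. Next, $n_2=O(\ln2K)$, and $\mu_{\min}\ge h$ gives $\norm\xs\ge h\sqrt{2K/3}$. Finally, $k$ steps of CG multiply the error in the energy norm by at most $2\rho^k$~\cite{Saad}. Passing to the Euclidean norm costs a factor $\sqrt\kappa\le\sqrt3$.
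\end{proof}

If $\eta$ is comparable to the largest value allowed by~\eqref{eq:bounded}, then $\tlock=O(\ln(2\norm\xs/x^\star_{\min}))$. This is the order obtained in~\cite{MM}.

\subsection{Sharpness of the Conditions}
For unit-norm columns, Lemma~\ref{lem:angle} gives $\mu_i\ge\sqrt{1-\delta^2}\,|x_i^\star|$. When $K=N^{1-o(1)}$, Theorem~\ref{thm:main} therefore applies as soon as
\begin{equation}\label{eq:explicit}
x^\star_{\min}\ge(2+\epsilon)\,\sigma\sqrt{\frac{2\ln N}{1-\delta^2}} .
\end{equation}
Part (a) below concerns every instance. Parts (b)--(d) concern every decoder, whatever its running time.

\begin{theorem}\label{thm:converse}
(a) Let $\delta_{3K}\le1/2$, $\be\sim\mathcal N(\bm0,\sigma^2\bI)$ and $K\to\infty$. If $\Xi(1-\epsilon)\ge1$, then w.h.p.\ no solution of~\eqref{eq:P} has support $S$.

Furthermore, for each $\delta\in(0,1)$ there is a matrix with unit-norm columns, $\delta_{3K}=\delta$ and $M=O(\delta^{-2}K\ln(eN/K))$ for which the following hold. In (c) and (d), the noise is Gaussian and $K=N^{1-o(1)}$.

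(b) Two signals with different supports and $\mu_{\min}=\eta\sqrt{2/(1-\delta)}$ produce the same $\by$ under noise of norm $\eta$.

(c) If $\delta>1/2$ and $\epsilon$ is small enough, every decoder misses the support w.h.p.\ for some signal that satisfies $\Xi(1+\epsilon)<1$ and~\eqref{eq:weak}.

(d) Every decoder misses the support w.h.p.\ for some signal that satisfies~\eqref{eq:explicit} with $2-\epsilon$ in place of $2+\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

Suppose that $K\ge N^{1-c}$ or that (G2) applies. If exhaustive search finds $S$ with probability bounded away from zero, then eventually $\Xi(1-\epsilon)<1$. Multiplying $\xs$ by $(1+\epsilon)/(1-\epsilon)$ gives $\Xi(1+\epsilon)<1$. Thus \algo\ needs asymptotically no more signal than exhaustive search, instance by instance.

\begin{remark}
With unit step size and zero initial momentum, the noise constant printed in~\cite[Theorem~1]{MM} tends to zero with $\delta$. Part (b) rules this out; the terms involving $\bA^\top\be$ are dropped in that proof. We therefore compare only with the form of that condition, and use no result of~\cite{MM}.
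\end{remark}

\begin{remark}[Scope]
Unlike \texttt{CoSMIHT}, our algorithm takes the noise level as an input. Its auxiliary constants are large, so the sharpness statements are asymptotic, and we report no experiments. When $K<N^{1-c}$ and (G2) does not apply, Theorem~\ref{thm:gauss} gives the correct order but not the exact constant.
\end{remark}

\subsection{Computational Complexity Analysis}
Each of the first $\tlock$ iterations costs $O(MN)$ operations, and each CG step costs $O(MK)$. There are $O(1/\epsilon)$ pruning rounds. Exact scores cost $O(MK^2)$ per round and make the algorithm deterministic.

Random probing, as in~\cite{SS}, is faster. To carry out line~\ref{line:prune}, it suffices to estimate each score $\psi$ within $\gamma(\psi+h)/10$ and compare the estimate with $(r+\frac12)\gamma h$. For a fresh standard Gaussian vector $\bm\xi$, the $j$th entry of $\bA_Q^\dagger\bm\xi$ is $\mathcal N(0,(\nu_j^Q)^{-2})$. By Lemma~\ref{lem:conc} and a union bound, $O(\epsilon^{-2}\ln(N/\epsilon))$ such vectors per round estimate all $\nu_j^Q$ to the required relative accuracy. The failure probability is at most any prescribed inverse power of $N$.

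Each of these least squares problems needs relative accuracy of order $\epsilon/\sqrt K$, hence $O(\ln(2K/\epsilon))$ CG steps. Computing $\bx^Q$ accurately enough takes $O(\tlock+\ln(1/\epsilon))$ steps. For fixed $\epsilon$, the total cost up to lock-in is therefore $O(MN\tlock+MK\ln^2N)$.

\appendices
\section{}\label{app:wander}
We prove Proposition~\ref{prop:wander}. Fix $\be\in\cE$ and write $\bu(\bd)=(\bI-\bA^\top\bA)\bd+\bA^\top\be$. In the variable $\bd=\bx-\xs$, the oracle map and the map of line~\ref{line:firm} are
\[
\mathcal T^o\bd=\phi^o(\bu(\bd)),\qquad\mathcal T\bd=\phi(\xs+\bu(\bd))-\xs .
\]
They agree outside $S$. Whenever we use $\mathcal T$, we assume $x^\star_{\min}\ge\Lambda$, so that $\phi(\xs)=\xs$. Both maps then apply to $\bu(\bd)$ an entrywise $\ell$-Lipschitz function that fixes zero.

\emph{Invariance.} Let $\norm\bd\le10\ell W$ and $|\supp\bd\setminus S|\le K$. Suppose $|u_j|>\lambda$ on a set $J\subseteq S^c$ of size $\lfloor K/2\rfloor+1\le K$. More than $K/4$ of these indices have $|\ip{\ba_j}{\be}|\le\lambda_0$. Thus
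\[
10\ell\delta W\ge\norm{((\bI-\bA^\top\bA)\bd)_J}>(\lambda-\lambda_0)\sqrt K/2,
\]
contrary to~\eqref{eq:par}. So either image of $\bd$ has at most $K/2$ nonzero entries outside $S$. Its norm is at most $\ell(\delta\norm\bd+W)\le7\ell W$, and it lies in $\cD$.

\emph{Contraction.} Two points of $\cD$ and their images are jointly supported on at most $3K$ indices. Hence both maps contract the closed set $\cD$ by the factor $\ell\delta\le0.6$. Banach's theorem gives the unique solution of~\eqref{eq:fixed}.

\emph{Part (a).} By Lemma~\ref{lem:ht}, the IHT errors obey $E_{t+1}\le\omega(\delta E_t+W)$. So $E_t\le0.81^t\norm\xs+8.5W$. Also
\[
\norm\xs\le2\norm{\bA_S^\top\bA\xs}\le2\norm{\cH_K(\bA^\top\by)}+2W .
\]
Since $0.81^5<1/e$, we get $E_{n_1}\le10W$. One application of $\mathcal T$ now leads into $\cD$. On $S$, the argument of $\phi$ at $\bd(\be)$ equals $\widetilde x_i$, which $\phi$ fixes. So $\bd(\be)$ is also the fixed point of $\mathcal T$. The final distance to it is at most $20\ell W\cdot0.6^{n_2-1}\le\lambda/K$.

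\emph{Part (b).} Oddness follows from uniqueness, since $\phi^o$ is odd and $\cD$ is symmetric. For $\be,\be'\in\cE$, the vector $\bDel=\bd(\be)-\bd(\be')$ is $2K$-sparse. Put $a=\norm{\be-\be'}$. By~\eqref{eq:fixed}, $\norm\bDel\le\ell(\delta\norm\bDel+\sqrt{1+\delta}\,a)$. Thus $\norm\bDel\le4\ell a$.

\emph{Part (c).} Let $\bu,\bu'$ be the arguments of $\phi^o$ at these two fixed points. In (G2), take $f_j=\norm{\ba_j}u_j$. This function is odd, $|d_j|\le|u_j|$, and
\[
\norm{\ba_j}|u_j-u_j'|\le\sqrt{1+\delta}\,(4\ell\delta+\sqrt{1+\delta})\,a\le(1+6\ell\delta)a .
\]
The last factor is at most $1+\vartheta/100$.

In (B) and (G1), take $f_j=\norm{\ba_j}d_j$. Each component of $\phi^o$ is nondecreasing and $\ell$-Lipschitz, so $\Delta_j^2\le\ell\Delta_j(u_j-u_j')$. Summing over $j$ gives
\[
\norm{\bA\bDel}^2\le(1-1/\ell)\norm\bDel^2+a\norm{\bA\bDel}.
\]
Here $1-1/\ell=1/400$ and $\norm\bDel^2\le2\norm{\bA\bDel}^2$. Hence $\norm{\bA\bDel}\le a/0.995$. Lemma~\ref{lem:angle} gives $\norm{\bA\bDel}\ge\frac{\sqrt3}2\norm{\ba_j}|\Delta_j|$, so $\norm{\ba_j}|\Delta_j|\le1.161a$.\qed

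\section{}\label{app:screen}
We prove Proposition~\ref{prop:screen}, with $\sigma=1$.

\emph{The event $\cE$.} Apply Lemma~\ref{lem:conc} with $u=2\sqrt{K\ln(eN/K)}$ to $\norm{\bP_L\be}$, for each of the at most $(eN/K)^K$ sets $L$ of size $K$. With probability at least $1-(eN/K)^{-K}\ge1-1/N$,
\[
\norm{\cH_{3K}(\bA^\top\be)}\le\sqrt3\,\sqrt{1.5}\,(\sqrt K+u)\le W .
\]
In (G2), the expected number of $j$ with $|\ip{\ba_j}{\be}|>\lambda_0$ is at most $2N^{1-(1-\vartheta/4)^2/(1+\delta)}\le2N^{\vartheta/2+\delta}=o(K)$. Hence $\be\in\cE$ w.h.p.

\emph{Coordinate tails.} Extend $f_j$ to a $\chi$-Lipschitz function on $\R^M$ and take its odd part. The result is $\chi$-Lipschitz, has mean zero, and equals $f_j$ on $\cE$. Let $Y_j=\norm{\ba_j}|d_j(\be)|$ on $\cE$, and $Y_j=0$ elsewhere. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:tail}
\prob(Y_j>u)\le2e^{-u^2/(2\chi^2)} .
\end{equation}
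On $\cE$, we have $\norm{\ba_i}|\widetilde x_i|\ge\mu_i-Y_i$ for $i\in S$, and $\norm{\ba_j}|\widetilde x_j|=Y_j$ for $j\notin S$. In (G1), condition~\eqref{eq:weak} gives $\mu_{\min}\ge7\Lambda$.

\emph{The case $K<N^\vartheta$.} This occurs only in (G1), and then $h\le20\sqrt{\ln(eN/K)}\le\lambda$. By~\eqref{eq:tail}, w.h.p.\ all $Y_j\le2\lambda$. Proposition~\ref{prop:wander}(a) applies. After line~\ref{line:firm}, the quantity $\norm{\ba_j}|x_j|$ is at most $4\lambda<\Lambda$ outside $S$, and at least $7\Lambda-4\lambda>\Lambda$ on $S$. So $U_0=S$.

\emph{True indices when $K\ge N^\vartheta$.} In both settings, $\zeta_0=\zeta/h$ satisfies
\[
\chi\sqrt{1-\vartheta/2}<\zeta_0<2-\chi .
\]
In (G1), the outer terms are below $0.824$ and equal to $0.839$. In (G2), use $\sqrt{1-\vartheta/2}\le1-\vartheta/4$. Fix $\beta\in(0,0.004]$ with $2-\chi-\chi\beta>\zeta_0$. By~\eqref{eq:union}, w.h.p.\ $Y_i\le\chi(m_i+\beta)h$ for all $i\in S$. Then~\eqref{eq:m} gives
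\begin{equation}\label{eq:true}
\mu_i-Y_i\ge(2-\chi-\chi\beta)h>\zeta .
\end{equation}
In (G2), we have $\zeta\ge\sqrt{1+\delta}\,\Lambda$. In (G1), the bounds $m_ih\le\mu_i/2$ and $h\le\mu_i$ give $\mu_i-Y_i\ge0.4\mu_i\ge2\Lambda$. In either case Proposition~\ref{prop:wander}(a) applies, with error $\lambda/K=o(h)$. By~\eqref{eq:true}, $S\subseteq U_0$ w.h.p.

\emph{False indices.} Fix constants with $\chi\sqrt{1-\vartheta/2}<\zeta_1<\zeta_2<\zeta_0$, and put
\[
R=\{j\notin S:Y_j>\zeta_2h\},\qquad p=N^{-\zeta_1^2/\chi^2}.
\]
Then $|R|\le K/2$, $p=o(\sqrt K/N)$, and w.h.p.\ $U_0\setminus S\subseteq R$.

For a fixed set $L$, let $f=(\sum_{j\in L}(Y_j-\zeta_1h)_+^2)^{1/2}$. Integrating~\eqref{eq:tail} gives $\mathbb Ef^2\le4\chi^2p|L|$. For large $N$, Markov's inequality shows that with probability at least $1/2$, both $\be\in\cE$ and $f\le4\chi\sqrt{p|L|}$. By Proposition~\ref{prop:wander}(b), $f$ is $5\ell$-Lipschitz on $\cE$, and it vanishes elsewhere. Applying Lemma~\ref{lem:conc} to a Lipschitz extension from $\cE$ yields
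\[
\prob\big(f>4\chi\sqrt{p|L|}+10\ell h\big)\le e^{-2h^2}=N^{-4}.
\]
Since $|R\cap L|(\zeta_2-\zeta_1)^2h^2\le f^2$ and $h\ge1$, this proves~\eqref{eq:spread}.\qed

\section{}\label{app:local}
We prove Proposition~\ref{prop:local}. Let $q=2q_0$. We shall choose a small constant $\alpha\in(0,1/2)$; it is essential that $q$ does not depend on $\alpha$.

\emph{Neighborhoods.} For every $k$ and every $L\subseteq S^c$ with $|L|\le K$,
\begin{equation}\label{eq:row}
\Big(\sum_{j\in L}g_{kj}^2\Big)^{1/2}=\norm{\bA_L^\top\bb_k}\le1.5 .
\end{equation}
Call $j\notin S$ a neighbor of $k$ if $|g_{kj}|>\alpha$. For large $K$, each index has at most $3/\alpha^2$ neighbors. On $S^c$, we have $g_{kj}=\ip{\bb_k}{\bb_j}$, so the relation is symmetric and reflexive there. Let $\cB_k\subseteq S^c$ consist of the indices reached from $k$ in at most $q$ steps. Its size is bounded in terms of $\alpha$ and $q$.

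For each $k$, order $S^c$ by decreasing $|g_{kj}|$. Let $L_{k,n}$ contain the indices with ranks in $[2^n,2^{n+1})$, where $0\le n\le\log_2N$. By a union bound in~\eqref{eq:spread}, w.h.p.\ all these deterministic sets satisfy
\[
|R\cap\cB_k|\le q,\qquad|R\cap L_{k,n}|\le q_0(1+p2^n).
\]

\emph{Weak interactions.} On $L_{k,n}$, \eqref{eq:row} gives $|g_{kj}|\le1.5(2^{-n/2}+K^{-1/2})$. We also have $\min\{\alpha,1.5\cdot2^{-n/2}\}\le\sqrt{1.5\alpha}\,2^{-n/4}$. Summing over $n$, we obtain
\begin{equation}\label{eq:far}
\sum_{\substack{j\in R\\|g_{kj}|\le\alpha}}|g_{kj}|\le Cq_0\Big(\sqrt\alpha+\frac{\ln N+pN}{\sqrt K}\Big)
\end{equation}
for every $k$, with an absolute constant $C$. The second term tends to zero. Choose $\alpha$ so that, for large $N$, the right side is at most $\beta:=\gamma/(128q^2)$.

\emph{Block structure.} Let $\emptyset\ne F\subseteq R$. Every connected component of the neighbor graph on $F$ has at most $q$ vertices. Otherwise, a connected set of $q+1$ vertices would lie in $R\cap\cB_j$ for any of its members $j$.

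Let $\bSig_0$ be the block-diagonal part of $\bSig$ along these components. Its blocks have size at most $q$ and eigenvalues at least $1/2$. In the $\ell_1$ operator norm, $\|\bSig_0^{-1}\|_1\le2\sqrt q$, while~\eqref{eq:far} gives $\|\bSig-\bSig_0\|_1\le\beta$. The Neumann series yields
\[
\|\bSig^{-1}\|_1\le4\sqrt q,\qquad\|\bSig^{-1}-\bSig_0^{-1}\|_1\le8q\beta .
\]
For $k\in S$, let $\bc_k'$ be the part of $\bc_k$ on the neighbors of $k$. For $k\in F$, let $\bc_k'=\bc_k$. Then $\|\bc_k'\|_1\le1.5q$ and $\|\bc_k-\bc_k'\|_1\le\beta$. Therefore
\begin{equation}\label{eq:l1}
\|\bSig^{-1}\bc_k-\bSig_0^{-1}\bc_k'\|_1\le4\sqrt q\,\beta+12q^2\beta\le\gamma/8 .
\end{equation}
The vector $\bSig_0^{-1}\bc_k'$ is supported on components that contain a neighbor of $k$, hence on $F\cap\cB_k$. Put $\bv_k'=\bB_F\bSig_0^{-1}\bc_k'$.

\emph{Conclusion.} Lemma~\ref{lem:conc} and a union bound show that w.h.p.\ all $z_k\le(1+\gamma)h\le2h$ and all $|\ip{\bb_j}{\be}|\le2h$. None of the events used so far depends on $F$. From~\eqref{eq:v} and~\eqref{eq:l1},
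\[
\norm{\bv_k-\bv_k'}\le\gamma/4,\qquad|\ip{\bv_k-\bv_k'}{\be}|\le\gamma h/4 .
\]
If $F\cap\cB_i=\emptyset$, then $\bv_i'=\bm0$, which proves (c). In general,
\[
|\ip{\bv_k}{\be}|\le\norm{\bv_k'}z_k+\gamma h/4\le\norm{\bv_k}z_k+3\gamma h/4 .
\]
This proves (b). For $j\in F$, we have $\norm{\bv_j}^2=(\bSig^{-1})_{jj}\ge2/3$. Dividing by $\norm{\bv_j}$ proves (a).\qed

\section{}\label{app:converse}
We prove Theorem~\ref{thm:converse}. In the Gaussian parts, $\sigma=1$ and $h=\sqrt{2\ln N}$.

\emph{Part (a).} As in~\cite{FRG}, we exhibit one exchange of indices that lowers the residual. Fix $\alpha=\epsilon/7$.

We first record a fact about $1\le n\le N$ jointly Gaussian standard variables. Suppose each has correlation above $\alpha$ with at most $9/\alpha^2$ others. Then w.h.p.\ their maximum lies between
\begin{equation}\label{eq:max}
(1-\alpha)\sqrt{2\ln n}-o(h)\quad\text{and}\quad\sqrt{2\ln n}+o(h).
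\end{equation}
The upper estimate is a union bound. For the lower one, greedily select at least $n/(1+9/\alpha^2)$ variables with pairwise correlations at most $\alpha$. By Slepian's inequality, their maximum stochastically dominates $\sqrt\alpha\,\xi_0+\sqrt{1-\alpha}\max_{k\ge1}\xi_k$, with one independent standard Gaussian $\xi_k$ per selected variable and $\xi_0$ independent of them. The usual estimate for independent maxima gives~\eqref{eq:max}.

Put $u_i=(s_i-1+\epsilon)_+$. The indices with $u_i\ge2$ contribute at most $1/2$ to $\Xi(1-\epsilon)$. Cover $[0,2)$ by at most $3/\alpha$ intervals $[u,u+\alpha)$ with $0\le u<2$. One of them contains $u_i$ for at least $\alpha N^{u^2}/6$ indices. Keep exactly $n=\lceil\alpha N^{u^2}/6\rceil$ of these. Then $\sqrt{2\ln n}=uh+o(h)$, and the retained indices satisfy $u\le s_i\le u+\alpha+1-\epsilon$.

The covariance of $w_i$ and $w_l$ is $\nu_i^S\nu_l^S((\bA_S^\top\bA_S)^{-1})_{il}$. Each row of this covariance matrix has Euclidean norm at most $3$. So~\eqref{eq:max} applies to the retained variables $-\sgn(x_i^\star)w_i$. W.h.p., their maximizer $i$ satisfies
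\[
|\nu_i^Sx_i^\star+w_i|\le(1-\epsilon+3\alpha)h+o(h).
\]

This index depends only on $\bP_S\be$, which is independent of $\bP_S^\perp\be$. Condition on $\bP_S\be$. By~\eqref{eq:row}, for large $K$ at least $N/2$ indices $j\notin S$ have $|g_{ij}|\le\alpha$. Since $\norm{\bb_j}^2\ge1/2$, the same inequality lets us apply~\eqref{eq:max} to their variables $\ip{\bb_j}{\be}/\norm{\bb_j}$. Thus w.h.p.\ some such $j$, with $Q=S\cup\{j\}$, has $\psi_j^Q\ge(1-\alpha)h-o(h)$.

Here $\bv_i=g_{ij}\bb_j/\norm{\bb_j}^2$, so $|\ip{\bv_i}{\be}|\le2\alpha\psi_j^Q$. By~\eqref{eq:scores},
\[
\psi_j^Q-\psi_i^Q\ge(\epsilon-6\alpha)h-o(h)>0 .
\]
Now~\eqref{eq:rss} gives $\rss(Q\setminus i)<\rss(S)$.

\emph{The matrix for (b)--(d).} Take $\bA$ block diagonal. Its first $K$ blocks are $2\times2$, each with two unit columns of inner product $\delta$. The last block has $N-2K$ unit columns and RIP constant at most $\delta$ at order $3K$. A normalized sign matrix with $O(\delta^{-2}K\ln(eN/K))$ rows provides it~\cite{BDDW}.

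\emph{Parts (b) and (c).} Consider the $2^K$ signals that equal $a$ on one index of each small block and vanish elsewhere. For each of them, all $\mu_i=a$. Changing the choice in one block moves $\bA\xs$ by $a\sqrt{2(1-\delta)}$. For $a=\eta\sqrt{2/(1-\delta)}$, this distance is $2\eta$. Taking $\by$ to be the midpoint proves (b).

For (c), take $a=(2+\epsilon)h$. Then $\Xi(1+\epsilon)=K/N<1$, and~\eqref{eq:weak} holds for large $N$. Under the uniform prior, the blocks are independent binary tests. Each has Bayes error $N^{-b+o(1)}$, where $b=(2+\epsilon)^2(1-\delta)/2$. If $\delta>1/2$, then $b<1$ for small $\epsilon$. The average success probability of any decoder is at most $(1-N^{-b+o(1)})^K\to0$.

\emph{Part (d).} Let $k=\lfloor K/3\rfloor$ and $a=(2-\epsilon)h/\sqrt{1-\delta^2}$. Among the first $K-k$ blocks, choose $k$ uniformly and give them the coefficients $(a,2a-\delta a)$. Give the others among these blocks the coefficients $(0,2a)$. The signal has $K$ nonzero entries and $x^\star_{\min}=a$.

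The two possible means in a block are at distance $a\sqrt{1-\delta^2}=(2-\epsilon)h$. Projecting onto their difference gives sufficient statistics that are independent Gaussians of unit variance. Their means are $(2-\epsilon)h$ in the chosen blocks and $0$ in the others. The Bayes decoder selects the $k$ largest. W.h.p., the smallest chosen statistic is $(1-\epsilon+o(1))h$, and the largest other statistic is $(1+o(1))h$. So the Bayes decoder fails w.h.p., and every decoder does so on some signal in this family.\qed

\begin{thebibliography}{99}
\bibitem{CT} E. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{BD} T. Blumensath and M. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, 2009.
\bibitem{ZL} Y.-B. Zhao and Z.-Q. Luo, ``Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms,'' arXiv:2007.01451.
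\bibitem{BTW} J. Blanchard, J. Tanner, and K. Wei, ``CGIHT: Conjugate gradient iterative hard thresholding for compressed sensing and matrix completion,'' \emph{Inf. Inference}, 2015.
\bibitem{SZZM} Z.-F. Sun, J.-C. Zhou, Y.-B. Zhao, and N. Meng, ``Heavy-ball-based hard thresholding algorithms for sparse signal recovery,'' arXiv:2204.09300.
\bibitem{MM} S. Mukhopadhyay and D. Mukherjee, ``Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding,'' arXiv:2606.09382.
\bibitem{Zhang} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, 2010.
\bibitem{LW} P.-L. Loh and M. Wainwright, ``Support recovery without incoherence: A case for nonconvex regularization,'' \emph{Ann. Statist.}, 2017.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov, ``Variable selection with Hamming loss,'' \emph{Ann. Statist.}, 2018.
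\bibitem{Ndaoud} M. Ndaoud, ``Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach,'' preprint, 2020.
\bibitem{GZ} C. Gao and A. Y. Zhang, ``Iterative algorithm for discrete structure recovery,'' \emph{Ann. Statist.}, 2022.
\bibitem{JJ} P. Ji and J. Jin, ``UPS delivers optimal phase diagram in high-dimensional variable selection,'' \emph{Ann. Statist.}, 2012.
\bibitem{JZZ} J. Jin, C.-H. Zhang, and Q. Zhang, ``Optimality of graphlet screening in high dimensional variable selection,'' \emph{J. Mach. Learn. Res.}, 2014.
\bibitem{Wen} J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, ``A sharp condition for exact support recovery with orthogonal matching pursuit,'' \emph{IEEE Trans. Signal Process.}, 2017.
\bibitem{CB} C. Couvreur and Y. Bresler, ``On the optimality of the backward greedy algorithm for the subset selection problem,'' \emph{SIAM J. Matrix Anal. Appl.}, 2000.
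\bibitem{AG} S. Ament and C. Gomes, ``On the optimality of backward regression: Sparse recovery and subset selection,'' in \emph{Proc. ICASSP}, 2021.
\bibitem{GB} H.-Y. Gao and A. Bruce, ``WaveShrink with firm shrinkage,'' \emph{Statist. Sinica}, 1997.
\bibitem{BT} P. Bellec and A. Tsybakov, ``Bounds on the prediction error of penalized least squares estimators with convex penalty,'' in \emph{Modern Problems of Stochastic Analysis and Statistics}. Springer, 2017.
\bibitem{SL} J. Shen and P. Li, ``A tight bound of hard thresholding,'' \emph{J. Mach. Learn. Res.}, 2018.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Saad} Y. Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed. SIAM, 2003.
\bibitem{SS} D. Spielman and N. Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, 2011.
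\bibitem{FRG} A. Fletcher, S. Rangan, and V. Goyal, ``Necessary and sufficient conditions for sparsity pattern recovery,'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, 2008.
\end{thebibliography}
\end{document}
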